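# A SHORT PROOF OF WALK'S THEOREM ON STRONG POINTWISE CONSISTENCY OF SEMI-RECURSIVE REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walk (2001) proved that the semi-recursive kernel regression estimate with bandwidths $h_n\downarrow0$, $\sum h_n^d=\infty$, is strongly consistent at $P_X$-almost every point, for every distribution of $X$ on $\mathbb R^d$. He assumed either $E|Y|<\infty$ and a kernel of window type, or $E|Y|\ln^+|Y|<\infty$ and a compactly supported kernel comparable to a bounded nonincreasing radial function that is positive near the origin. We deduce both assertions from one elementary counting inequality and Kolmogorov's convergence criterion. In the second assertion, compact support can be relaxed to decay of order $o(\|x\|^{-d})$. The same argument gives Walk's theorem for nested partitions.

*Key words and phrases:* Nonparametric regression, semi-recursive estimates, strong universal pointwise consistency, weighted averages, counting function, cones.

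## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, with $E|Y|<\infty$. We write $\mu$ for the distribution of $X$, which is arbitrary throughout, and put $m(x):=E(Y\mid X=x)$. Further, $\lambda$ is Lebesgue measure, $I$ stands for an indicator, and "mod $\mu$" means "for $\mu$-almost all $x$". Estimates $m_n$ computed from the first $n$ observations are *strongly pointwise consistent* if

$$\text{a.s.}\quad m_n(x)\to m(x)\ \bmod\mu. \tag{1.1}$$

By Fubini's theorem, the order of "a.s." and "mod $\mu$" does not matter.

Our subject is the semi-recursive estimate

$$m_n(x):=\frac{\sum_{i=1}^nY_iK_i(x,X_i)}{\sum_{i=1}^nK_i(x,X_i)}\qquad(0/0:=0). \tag{1.2}$$

Its kernel version, due to Devroye and Wagner (1980), uses a measurable $K:\mathbb R^d\to[0,\infty)$, bandwidths $h_n>0$ and

$$K_n(x,t):=K\Big(\frac{x-t}{h_n}\Big). \tag{1.3}$$

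Its partitioning version uses finite or countable Borel partitions $\mathcal P_n$ of $\mathbb R^d$ and

$$K_n(x,t):=I_{A_n(x)}(t), \tag{1.4}$$

where $A_n(x)$ is the cell of $\mathcal P_n$ containing $x$. The partitions are *nested* if each refines its predecessor.

For the kernel version, Krzyżak and Pawlak (1984) and Greblicki and Pawlak (1987) obtained (1.1) for suitable kernels and bandwidths when $Y$ has a moment of order greater than one. Györfi *et al.* (1998) studied both versions for square integrable $Y$. Walk (2001) reached the first moment for kernels of window type and for nested partitions, and the condition $E|Y|\ln^+|Y|<\infty$ for more general compactly supported kernels. A textbook account of these estimates is given by Györfi *et al.* (2002).

Walk's proof is the only one known to us. It first reduces the problem to an upper limit inequality, using the square integrable case from Györfi *et al.* (1998). A lemma of Abel–Dini type then supplies index sequences whose inverses serve as truncation levels; these depend on the observation $X_i$ and on a member of a covering. Three multiple integrals are estimated separately, one for the variances and one for the truncation error under each moment condition.

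We truncate the product $Y_nK_n(x,X_n)$ instead, at one plus the expected denominator of (1.2). For fixed $x$ this level is an explicit constant. A single series then controls both variances and truncation error, and it converges because of a counting inequality (Lemma 3.1). The reduction, the square integrable case and the index sequences are not needed. The two moment conditions differ only through the number of dyadic ranges in which the kernel takes values.

Several ingredients come from earlier work. Using a counting function of the weights, with the matching truncation, is the method of Jamison *et al.* (1965) for deterministic weights. Integrating over $x$ and exchanging the roles of $x$ and the observation is taken from Walk (2001) and Györfi *et al.* (1998), and (3.2) below is a variant of their covering inequality, with the cones of Stone (1977) in place of balls. Lemma 3.1 is a sequential analogue of a bound for balls of prescribed mass in Devroye and Györfi (1985, p. 260); see also Györfi *et al.* (2026). The truncated means are handled as in Walk's treatment of the fully recursive estimate.

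Section 2 states the theorems, and Section 3 proves them from textbook results only.

## 2. Results

We consider kernels satisfying

$$\alpha H(\|x\|)\le K(x)\le\beta H(\|x\|),\qquad x\in\mathbb R^d, \tag{2.1}$$

where $0<\alpha\le\beta<\infty$ and $H:[0,\infty)\to[0,\infty)$ is nonincreasing, with $H(+0)>0$ and $\rho^dH(\rho)\to0$ as $\rho\to\infty$. The main theorem is the following.

**THEOREM 2.1.** *Let $m_n$ be given by (1.2) and (1.3), with $h_n\downarrow0$ and $\sum h_n^d=\infty$. Then (1.1) holds in each of the following cases.*

a) *$E|Y|<\infty$, and $\alpha I_S\le K\le\beta I_S$ for some $0<\alpha\le\beta<\infty$ and some closed ball $S$ centred at $0$ with finite positive radius.*

b) *$E|Y|\ln^+|Y|<\infty$, and $K$ satisfies (2.1).*

*Remark 2.1.* This contains Theorem 2.1 of Walk (2001), where in addition $K$ is symmetric and $H$ has compact support. Part b) as stated here also covers, for example, the Gaussian kernel.

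The same proof yields Walk's Theorem 2.2.

**THEOREM 2.2.** *Let $m_n$ be given by (1.2) and (1.4), with nested partitions such that $\operatorname{diam}A_n(z)\to0$ and $\sum\lambda(A_n(z))=\infty$ for every $z$. If $E|Y|<\infty$, then (1.1) holds.*

Here the series is understood to start at an index from which its terms are finite.

For completeness we add Walk's Theorems 2.3 and 2.4. They concern the recursive estimate of Révész (1973) and its partitioning analogue:

$$m_1:=Y_1,\qquad m_n(x):=m_{n-1}(x)+c_nK_n(x,X_n)\big(Y_n-m_{n-1}(x)\big),\quad n\ge2. \tag{2.2}$$

No counting is needed for them, and our argument for this supplement is essentially Walk's.

**THEOREM 2.3.** *Let $m_n$ be given by (2.2) with $c_n=a_n/h_n^d$, where $a_n,h_n>0$, $h_n\to0$, $\sum a_n=\infty$, $c_n=O(1/n)$ and $c_n\sup K_n<1$. Let $K_n$ be given either by (1.3) with $K$ satisfying (2.1), or by (1.4) with nested partitions such that $\operatorname{diam}A_n(z)\to0$ and $\liminf\lambda(A_n(z))/h_n^d>0$ for every $z$. If $E|Y|<\infty$, then (1.1) holds.*

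## 3. Proofs

We use the following classical facts.

*Kolmogorov's criterion* (Loève (1977)). If the $\xi_n$ are independent and $\sum E\xi_n^2<\infty$, then $\sum(\xi_n-E\xi_n)$ converges a.s.

*The Kronecker and Toeplitz lemmas* (ibid.). Let $0<b_n\uparrow\infty$. If $\sum z_n/b_n$ converges, then $b_n^{-1}\sum_{i\le n}z_i\to0$. If $\theta_n\to\theta$, then $b_n^{-1}\sum_{i\le n}(b_i-b_{i-1})\theta_i\to\theta$.

*Differentiation of measures* (Evans and Gariepy (1992), Sections 1.6 and 1.7). Let $B(x,\rho)$ be the closed ball with centre $x$ and radius $\rho$, and let $f\in L^1(\mu)$. For $\mu$-almost all $x$, as $\rho\downarrow0$, the quotient $\lambda(B(x,\rho))/\mu(B(x,\rho))$ has a finite limit and $\int_{B(x,\rho)}|f-f(x)|\,d\mu=o(\mu(B(x,\rho)))$.

The estimates are linear in the responses, so we may assume $Y\ge0$. The kernels of Theorem 2.1a) satisfy (2.1) with $H$ an indicator. After rescaling $K$ and $H$ (and $c_n$ in (2.2)), we may assume $\beta=H(0)=1$. Thus $0\le K_n\le1$ in all cases. Put

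$$r_n(x):=\int K_n(x,s)\,\mu(ds),\qquad D_n(x):=1+\sum_{i=1}^nr_i(x).$$

The first lemma is the core of the proof. The second is known (Devroye (1981), Greblicki *et al.* (1984)) and is proved here to keep the paper self-contained.

**LEMMA 3.1.** *Assume (1.3) and (2.1), with $(h_n)$ nonincreasing. There is a constant $\gamma<\infty$ such that, for all $t\in\mathbb R^d$ and $\varepsilon,u>0$,*

$$\sum_n\mu\{x:\ K_n(x,t)\ge\varepsilon,\ D_n(x)\le\varepsilon u\}\le\gamma u. \tag{3.1}$$

PROOF. Cover $\mathbb R^d$ by $M=M(d)$ closed cones with vertex $t$, in each of which any two rays form an angle of at most $\pi/3$. Let $C$ be one of them. For $x,s\in C$, the law of cosines gives $\|x-s\|\le\max\{\|x-t\|,\|s-t\|\}$. For $i\le n$ we have $h_n\le h_i$, so $\|x-s\|/h_i\le\max\{\|x-t\|/h_n,\|s-t\|/h_i\}$. Hence, by (2.1),

$$K_i(x,s)\ge\alpha\min\{K_n(x,t),K_i(s,t)\},\qquad x,s\in C,\ i\le n. \tag{3.2}$$

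Let $G_n$ be the intersection of $C$ with the $n$-th set in (3.1). If $G_n$ contains a point $x$, then $K_i(x,\cdot)\ge\alpha\varepsilon$ on $G_i$ for every $i\le n$, and therefore

$$\alpha\varepsilon\sum_{i=1}^n\mu(G_i)\le D_n(x)\le\varepsilon u.$$

This holds for every $n$ with $G_n\ne\emptyset$, so $\sum_i\mu(G_i)\le u/\alpha$. Take $\gamma=M/\alpha$. □

**LEMMA 3.2.** *Assume (1.3) and (2.1), with $h_n\to0$. Then $h_n^d=O(r_n(x))$ mod $\mu$, and for every $f\in L^1(\mu)$*

$$\frac1{r_n(x)}\int K_n(x,s)f(s)\,\mu(ds)\to f(x)\ \bmod\mu. \tag{3.3}$$

PROOF. Fix a point $x$ at which both differentiation statements hold, and $R>0$ with $H(R)>0$. The first assertion follows from $r_n(x)\ge\alpha H(R)\mu(B(x,Rh_n))$.

Let $g:=|f-f(x)|$ and $\varepsilon>0$. Choose $\delta>0$ such that $\int_Bg\,d\mu\le\varepsilon\mu(B)$ for all closed, and hence all open, balls $B$ centred at $x$ with radius in $[0,\delta]$. The superlevel sets of $s\mapsto H(\|x-s\|/h_n)I_{B(x,\delta)}(s)$ are such balls. Integrating over the levels, and using $K_n(x,\cdot)\le H(\delta/h_n)$ outside $B(x,\delta)$, we obtain

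$$\int K_n(x,s)g(s)\,\mu(ds)\le\frac\varepsilon\alpha\,r_n(x)+H(\delta/h_n)\int g\,d\mu.$$

The last term is $o(h_n^d)$, hence $o(r_n(x))$. Since $\varepsilon$ is arbitrary, (3.3) follows. □

PROOF OF THEOREM 2.1. Let $\Phi(u):=u$ in case a) and $\Phi(u):=u(1+\ln^+u)$ in case b). In both cases $E\Phi(Y)<\infty$ and $\Phi(uv)\le\Phi(u)\Phi(v)$. By Lemma 3.2 and $\sum h_n^d=\infty$,

$$D_n(x)\to\infty\ \bmod\mu. \tag{3.4}$$

*First step: the counting function.* We show that, for some constant $c$,

$$N_t(u):=\sum_n\mu\{x:\ D_n(x)\le uK_n(x,t)\}\le c\,\Phi(u),\qquad t\in\mathbb R^d,\ u\ge0. \tag{3.5}$$

Since $K_n\le1\le D_n$, only $u\ge1$ has to be considered, and every pair $(n,x)$ counted in (3.5) satisfies $1/u\le K_n(x,t)\le1$. Group these pairs by the integer $j\ge1$ for which $2^{-j}<K_n(x,t)\le2^{1-j}$. In the $j$-th group $D_n(x)\le2^{-j}\cdot2u$, so by (3.1) each group contributes at most $2\gamma u$. At most $1+\log_2u$ groups are nonempty. In case a), all nonzero values of $K$ are at least $\alpha$, so at most $1+\log_2(1/\alpha)$ groups are nonempty. This proves (3.5).

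*Second step: one convergent series.* Put

$$\xi_n(x):=\min\Big\{1,\frac{Y_nK_n(x,X_n)}{D_n(x)}\Big\}.$$

For $z\ge0$ we have $\min\{1,z\}^2=\int_1^\infty I_{[vz\ge1]}\,2v^{-3}dv$. Fubini's theorem and (3.5) therefore give

$$\int\sum_nE\xi_n(x)^2\,\mu(dx)=E\int_1^\infty N_X(vY)\,\frac{2\,dv}{v^3}\le c\,E\Phi(Y)\int_1^\infty\Phi(v)\,\frac{2\,dv}{v^3}<\infty.$$

Consequently

$$\sum_nE\xi_n(x)^2<\infty\ \bmod\mu. \tag{3.6}$$

*Third step: the strong law at a fixed point.* For $L\in\mathbb N$ let $f_L(x):=E(\min\{Y,L\}\mid X=x)$. Fix $x$ such that (3.4) and (3.6) hold, all $r_n(x)$ are positive, $f_L(x)\to m(x)$, and (3.3) holds for $m$ and for every $f_L$. This excludes only a $\mu$-null set. We drop $x$ from the notation, write $W_n:=K_n(x,X_n)$, and define numbers $\theta_n$ by $E\xi_n=\theta_nr_n/D_n$.

As soon as $D_n\ge L$,

$$W_n\min\{Y_n,L\}\le D_n\xi_n\le W_nY_n.$$

Take expectations and divide by $r_n$. By (3.3), $f_L(x)\le\liminf\theta_n\le\limsup\theta_n\le m(x)$ for every $L$. Hence $\theta_n\to m(x)$.

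By (3.6) and Kolmogorov's criterion, $\sum(\xi_n-E\xi_n)$ converges a.s. Also by (3.6), a.s. $\xi_n\to0$, so that $\xi_n=W_nY_n/D_n$ for all large $n$. Thus

$$\sum_n\frac{W_nY_n-\theta_nr_n}{D_n}\quad\text{converges a.s.} \tag{3.7}$$

The Kronecker and Toeplitz lemmas now give

$$\text{a.s.}\quad\frac1{D_n}\sum_{i=1}^nW_iY_i\to m(x).$$

The special case $Y=1$ reads $D_n^{-1}\sum_{i\le n}W_i\to1$ a.s. mod $\mu$. Dividing the two relations yields (1.1). □

PROOF OF THEOREM 2.2. The proof of case a) above used only (3.1), (3.3), (3.4) and the fact that $K_n$ takes values in $\{0\}\cup[\alpha,1]$. The last fact holds here with $\alpha=1$.

If $x\in A_n(t)$, $s\in A_i(t)$ and $i\le n$, then $s\in A_i(x)$ by nesting. So (3.2) holds with $C=\mathbb R^d$, and (3.1) follows as before, with $\gamma=1$.

For (3.3) and (3.4) we use the martingale convergence theorems, as Walk does. The $\sigma$-algebras $\mathcal F_n:=\sigma(\mathcal P_n)$ increase. They generate the Borel sets, because every open set is the union of the cells it contains. The left side of (3.3) is $E_\mu(f\mid\mathcal F_n)(x)$, which therefore tends to $f(x)$ mod $\mu$.

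For an open ball $B$, put $g_n(x):=\lambda(A_n(x)\cap B)/\mu(A_n(x))$. If $A\in\mathcal P_n$ and $\mu(A)>0$, then $\int_Ag_{n+1}\,d\mu\le\lambda(A\cap B)=\int_Ag_n\,d\mu$. Thus $(g_n)$ is a nonnegative supermartingale under $\mu$ and has a finite limit mod $\mu$. For $x\in B$, eventually $A_n(x)\subset B$. Letting $B$ increase to $\mathbb R^d$, we get

$$\lambda(A_n(x))=O(r_n(x))\ \bmod\mu, \tag{3.8}$$

which implies (3.4). □

PROOF OF THEOREM 2.3. The proofs of (3.3) and (3.8) for partitions used only nesting and shrinking diameters. Together with Lemma 3.2, they show in both cases that (3.3) holds and $h_n^d=O(r_n(x))$ mod $\mu$. Hence $V_n:=c_nK_n(x,X_n)$ satisfies $\sum EV_n=\infty$ mod $\mu$. Choose $\kappa$ with $c_n\le\kappa/n$. Then

$$\sum_nE\min\{1,V_nY_n\}^2\le E\int_0^\infty\min\{1,\kappa Y/v\}^2dv=2\kappa EY<\infty.$$

The derivation of (3.7) therefore applies with $1/c_n$ in place of $D_n$. For $\mu$-almost all $x$, it gives numbers $\theta_n\to m(x)$ such that $\sum(V_nY_n-\theta_nEV_n)$ converges a.s. By Kolmogorov's criterion, so do $\sum(V_n-EV_n)$ and $\sum\theta_n(V_n-EV_n)$. Thus a.s. $\sum V_n=\infty$ and $\sum V_n(Y_n-\theta_n)$ converges.

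Put $b_1:=1$ and $b_n:=\prod_{i=2}^n(1-V_i)^{-1}$. Then a.s. $b_n\uparrow\infty$, and $b_n-b_{n-1}=b_nV_n$. By (2.2),

$$b_nm_n(x)=Y_1+\sum_{i=2}^nb_iV_i(Y_i-\theta_i)+\sum_{i=2}^n(b_i-b_{i-1})\theta_i.$$

Divide by $b_n$ and apply the Kronecker and Toeplitz lemmas. □
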